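\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks[3]

\begin{document}

\title{Silence Is Worth a Double Logarithm: The Optimal Rate of Communication-Censored Distributed SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Communication-censored stochastic gradient descent (CSGD) lets each worker upload at most once in $D$ iterations, and converges linearly at a rate of order $1/D$. This paper determines how far that trade-off can be improved. Fix $M\ge2$ workers and a dimension $d$, and assume smoothness, bounded variance and the Polyak-\L ojasiewicz condition. Then the best rate over all censoring rules and server updates is
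$(1+o(1))\frac{2M}{(M-1)d}\frac{\ln\ln D}{D}$.
With the $O(1/\nu)$ samples that SGD spends to reach accuracy $\nu$, the least possible number of uploads is
$(1+o(1))\frac{(M-1)d}{2}\frac{\ln(1/\nu)}{\ln\ln(1/\nu)}$.
Neither constant depends on the condition number or the noise. The lower bound allows randomization, exact gradients, and workers that know their own objectives. We also show that deterministic tests of the current gradient, including the test in CSGD, cannot beat the order $1/D$.
\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{uppose} that a server and $M\ge2$ workers cooperate to solve
\begin{equation}\label{eq:obj}
\min_{\x\in\mathbb{R}^d}F(\x):=\sum_{m=1}^MF_m(\x),\quad F_m(\x)=\E\big[f_m(\x;\xi_m)\big],
\end{equation}
where only worker $m$ can sample gradients of $f_m$. Broadcasts from the server are free, and the cost is the number of uploads.

In the CSGD method of Li, Chen, Li, Wu and Ling \cite{csgd}, worker $m$ uploads its mini-batch gradient $\nabla_m^k$ exactly when
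\begin{equation}\label{eq:test}
\|\nabla_m^k-\hat\nabla_m^{k-1}\|^2>\tau^k.
\end{equation}
Here $\hat\nabla_m^{k-1}$ is its previous upload and $\tau^k$ is a broadcast threshold. Under the Polyak-\L ojasiewicz (PL) condition and suitable parameters, Theorems 2 and 3 of \cite{csgd} give an expected gap $O((1-\rho)^k)$, while with high probability no worker uploads twice within $D$ iterations. The parameter $D$ is called the \emph{confidence time}. Li et al.\ point out its price, namely $\rho\le\frac1{2D}$. Their guarantee for accuracy $\nu$ is thus of order $\ln(1/\nu)$ uploads, whatever $D$ is.

Is this price unavoidable? A worker that chooses among $D$ upload times can convey $\ln D$ nats by that choice alone, and $O(d\ln(1/\nu))$ nats describe a solution. One might therefore hope for a rate of order $(\ln D)/D$, and for a number of uploads that stays bounded as $\nu\to0$. We prove that the optimal rate lies strictly between these two orders, and we find its leading constant.

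\subsection{Prior art}
The test \eqref{eq:test} descends from the lazily aggregated gradient (LAG) method \cite{lag}. Both \cite{csgd} and \cite{lag} bound the number of uploads from above only.

Oracle lower bounds for finite sums are known in the convex \cite{ws}, nonconvex \cite{ekz} and PL \cite{peng} cases. There the algorithm selects a component before its gradient is seen, which excludes censoring. The multi-round bounds of \cite{as} restrict the vectors that a machine may form. All these constructions are high-dimensional. Bit lower bounds \cite{tl,ak} need no such restriction, and reach the order $Md\log(1/\nu)$. However, their quadratic instances are solved by one vector per worker, so they yield no upload bound that grows with the accuracy.

That timing carries information is well understood in information theory \cite{av}, event-triggered control \cite{khoj} and communication complexity \cite{iw}. Pointer chasing has been used to limit the power of silence for discrete problems \cite{soltys,fmrt}.

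The closest precedent is the work of Assadi, Karpov and Zhang \cite{akz}, which builds on \cite{cc}. Using the problem of intersecting two curves, they show that planar linear programming with $n$ constraints needs about $n^{1/(2r)}$ bits in $r$ rounds. For $M=2$ and $d=1$, problem \eqref{eq:obj} also intersects two curves, so their result suggests that a $b$-bit message buys only $O(\log b)$ digits. Our setting adds smooth and well-conditioned objectives, arbitrary $M$ and $d$, free silence, and uploads of infinite precision. Moreover, we let the number of messages tend to infinity with $D$ fixed, and so cannot afford the round-dependent losses of round elimination. We use instead the density-restoring partition of G\"o\"os, Pitassi and Watson \cite{gpw}, which Mao, Yang and Zhang \cite{myz} applied to two-party pointer chasing.

\subsection{Our contributions}
Our results are listed below and in Table \ref{tab}.
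\begin{enumerate}
\item[\bf c1)] We prove a non-asymptotic lower bound for every censoring protocol. It holds even if the local objectives are strongly convex with condition number arbitrarily close to one.
\item[\bf c2)] We construct a protocol that matches this bound, including the leading constant, under the assumptions of \cite{csgd} and with $O(1/\nu)$ samples.
\item[\bf c3)] We show that the order $1/D$ of \cite{csgd} is optimal for all deterministic tests of the current gradient, and for all server-chosen schedules, even random ones. General censoring thus beats both by an unbounded factor.
\end{enumerate}

\begin{table*}
\centering
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|}
\hline
{\bf Protocols} & {\bf Best rate at confidence time $D$} & {\bf Fewest uploads with $O(1/\nu)$ samples}\\ \hline
Memoryless (CSGD, LAG) & $\Theta(1/D)$ & $\Theta(\ln(1/\nu))$\\ \hline
Polling (SGD, worker sampling) & $\Theta(1/D)$ & $\Theta(\ln(1/\nu))$\\ \hline
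All & $(1+o(1))\frac{2M}{(M-1)d}\frac{\ln\ln D}{D}$ & $(1+o(1))\frac{(M-1)d}{2}\frac{\ln(1/\nu)}{\ln\ln(1/\nu)}$\\ \hline
\end{tabular}
\vspace{0.2cm}
\caption{Worst-case performance on a fixed problem class, as $D\to\infty$ or $\nu\to0$.}
\label{tab}
\end{table*}

\section{Protocol and instance development}\label{sec:dev}
This section defines the model, the optimal protocol and the hard instances. We use the smoothness constants $L_m$, variance bounds $G_m^2$, PL constant $\mu$ and initial gap $\Delta$ of Assumptions \ref{ass:local} and \ref{ass:pl} below. Write
\[
L=\sum_mL_m,\quad G^2=\sum_mG_m^2,\quad \kappa=\frac L\mu,\quad \Lambda=\ln\frac1\nu .
\]

A \emph{protocol} runs for $K$ iterations. Its \emph{history} consists of a random seed and all past decisions and uploads. Since broadcasts are free, everyone knows the history. In iteration $k$, the server chooses a point $\x^{k-1}$ and batch-sizes $B_m^k\ge1$ as functions of the history. Worker $m$ draws $B_m^k$ stochastic gradients at $\x^{k-1}$. It then decides, from the history and all its samples so far, whether to upload their mean $\nabla_m^k$. An upload may also carry $\beta\ge0$ extra bits of the worker's choice. The output $\hat\x$ is a function of the final history.

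Two subclasses, both with $\beta=0$, will be compared with the general one. In a \emph{polling} protocol, the decisions depend on the history alone. In a \emph{memoryless} protocol there is no seed, and each decision depends only on the history and the current $\nabla_m^k$. Such a worker remembers what it uploaded but not what it censored. CSGD is memoryless for every choice of its parameters, and remains so under any deterministic change of the threshold or the server update.

\subsection{TCSGD and its parameters}
Algorithm \ref{alg} describes timing-coded SGD (TCSGD), which has $\beta=0$ and no seed. It searches a sequence of shrinking grids. Each worker tabulates its gradient on the current grid, and reports the table through the time of a single upload. Only the sum of the tables matters, and that sum is small, so the entries are reported modulo an integer, as in \cite{km}.

\vspace{0.1cm}
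\noindent\textbf{The frames.} Let $W=\lfloor\sqrt D\rfloor$. Time is cut into frames of $T=\lceil(D+W)/M\rceil$ iterations, which the workers own in cyclic order. Only the owner uploads. It does so once, in one of the last $W$ iterations of its frame.

\vspace{0.1cm}
\noindent\textbf{The grids.} Let $n$ be the largest integer such that
\begin{equation}\label{eq:n}
NQ^{dN}\le W,\quad N:=(2n+1)^d,\quad Q:=4dn+2M+1 .
\end{equation}
Put $\gamma=3Md\kappa/n$, and for $j\ge0$ let
\[
\varepsilon_j=\gamma^j\sqrt{2L\Delta},\quad u_j=\frac{\varepsilon_j}{\mu n},\quad \Gamma_j=u_j\{-n,\dots,n\}^d .
\]
Let $J$ be the first index with $\varepsilon_J^2\le\nu\Lambda^9$.

\vspace{0.1cm}
\noindent\textbf{The batch-sizes.} In stage $j$, the estimate $\mathbf{g}_m(\y)$ of $\nabla F_m(\y)$ is a coordinatewise median of means \cite{ny}. It uses $2\lceil8\Lambda\rceil+1$ groups of $1+\lfloor16G^2/(Lu_j)^2\rfloor$ samples. The final phase has $J'=\lceil20\kappa\ln\Lambda\rceil$ SGD steps. Step $i=0,\dots,J'-1$ uses batch-size $1+\lfloor G^2/(\mu\nu_i)\rfloor$, where $\nu_i=\nu(1-\frac1{2\kappa})^{i-J'}$. All other batch-sizes are one.

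\begin{algorithm}[t]
\caption{Timing-Coded SGD (TCSGD)}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $D$, $\nu$; set $\bc_{-1}=\bc_0=\mathbf{0}$ and $\Gamma_{-1}=\{\mathbf{0}\}$.
\FOR{stages $j=0,\dots,J$}
\FOR{each of the next $M-1$ frames, with owner $m$}
\STATE Server broadcasts the points $\y\in\bc_{j-1}+\Gamma_{j-1}+\Gamma_j$, one per iteration, and then repeats the last one.
\STATE Worker $m$ computes each $\mathbf{g}_m(\y)$. Let $\z_m^i(\y)$ be a nearest integer vector to $\mathbf{g}_m(\y)/(Lu_i)$.
\IF{$j\ge1$ and this is the first frame of the stage}
\STATE Worker $m$ adds $\z_m^{j-1}$ to the $M-1$ tables of stage $j-1$, and reduces modulo $Q$ into $(-Q/2,Q/2)^d$.
\STATE It picks $\bc_j\in\bc_{j-1}+\Gamma_{j-1}$ where this sum has the least $\infty$-norm.
\ENDIF
\STATE Worker $m$ encodes $\bc_j$ and the table of $\z_m^j\bmod Q$ on $\bc_j+\Gamma_j$ as a number $w\in\{1,\dots,W\}$.
\STATE It uploads in the $w$-th of the last $W$ iterations.
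\ENDFOR
\ENDFOR
\STATE From $\bc_J$, take $J'$ SGD steps of size $1/L$, collecting the $M$ gradients of each step over $M$ frames. Output the result.
\end{algorithmic}
\end{algorithm}

A stage needs only $M-1$ uploads because the remaining worker uses its table without reporting it. That worker then opens the next stage.

\subsection{Motivation of the hard instances}
In TCSGD a worker does not know which grid point will matter. It must spread its $\ln D$ nats over all $N$ points, so a stage shrinks the search region only by a factor of roughly $(\ln D)^{1/d}$. The following instances force this waste on every protocol. They hide the minimizer in a tree of nested balls, where the correct child of a ball is the \emph{sum} of $M$ privately held labels.

Fix a real $\lambda\ge1$ and a depth $H\ge1$, and put
\begin{equation}\label{eq:theta}
\theta=\frac{L-\mu}{L+\mu}\cdot\frac{\min_mL_m}{L},\quad h=\frac{\theta}{288\lambda},\quad r_j=h^j\sqrt{\frac{8\Delta}{L}} .
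\end{equation}
Lemma \ref{lem:lattice} in Appendix \ref{app:support} supplies a lattice $\mathcal L\subset\mathbb{R}^d$ with minimum distance at least $1$, whose set $\mathcal A=\{\ba\in\mathcal L:\|\ba\|\le3\lambda\}$ has size $A\ge\lambda^d$.

A node $v$ of depth $j$ has a center $\bc_v$ and a closed ball of radius $r_v=r_j$ around it. The root has depth $0$ and center $\mathbf 0$. If $j<H$, then $v$ has one child for each $\bs\in\mathcal L$ with $\|\bs\|\le3M\lambda$, centered at $\bc_v+3r_{j+1}\bs$. Let $V$ be the set of nodes of depth less than $H$, and let $P(\x)$ be the set of nodes in $V$ whose balls contain $\x$.

Worker $m$ holds labels $\ba_m=(\ba_{m,v})_{v\in V}\in\mathcal A^V$. Its gradients are noiseless, and its objective is
\begin{align}
F_m(\x)&=\frac{L+\mu}{2}\Big(\frac{L_m}{2L}\|\x\|^2-\sum_{v\in V}\psi_{m,v}(\x)\Big),\label{eq:hard}\\
\psi_{m,v}(\x)&=3hr_v\langle\ba_{m,v},\x-\bc_v\rangle\,\chi\big(\|\x-\bc_v\|/r_v\big).\notag
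\end{align}
Here $\chi=1$ on $[0,\frac12]$, $\chi=0$ on $[1,\infty)$, and $\chi(\frac{1+s}2)=1-10s^3+15s^4-6s^5$ for $s\in[0,1]$. The \emph{true path} $v_0,\dots,v_H$ starts at the root, and moves from $v_j$ to its child with $\bs=\sum_m\ba_{m,v_j}$. Let $Z(\x)$ be the number of its nodes in $P(\x)$.

\begin{lemma}[Hard instances]\label{lem:hard}
For every choice of labels:
\begin{enumerate}
\item[(a)] The balls of siblings are disjoint and $P(\x)$ is a chain. The gradient $\nabla F_m(\x)$ depends only on the labels of worker $m$ on $P(\x)$.
\item[(b)] $\frac{L_m}{\kappa}\mathbf I\preceq\nabla^2F_m\preceq L_m\mathbf I$, and $F(\mathbf 0)-F^*\le\Delta$.
\item[(c)] If $Z(\x)<H$, then $F(\x)-F^*\ge\frac\Delta\kappa h^{2Z(\x)}$.
\end{enumerate}
\end{lemma}

\section{Theoretical results}
We now state the two lower bounds and the matching upper bound. All proofs are in the appendices. The assumptions are those of \cite[Theorem 3]{csgd}, with an explicit bound on the initial gap.

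\begin{assumption}[Local functions]\label{ass:local}
Each $\nabla F_m$ is $L_m$-Lipschitz. Samples are independent, stochastic gradients are unbiased, and $\E\|\nabla f_m(\x;\xi_m)-\nabla F_m(\x)\|^2\le G_m^2$ for all $\x$.
\end{assumption}

\begin{assumption}[PL condition]\label{ass:pl}
With $F^*=\inf F$, we have $F(\mathbf 0)-F^*\le\Delta$ and $2\mu(F(\x)-F^*)\le\|\nabla F(\x)\|^2$ for all $\x$.
\end{assumption}

Fix $M\ge2$, $d\ge1$, $L_m>0$, $G_m\ge0$, $\Delta>0$ and $0<\mu<L$. Let $\mathcal C$ be the class of instances satisfying both assumptions. Protocols may depend on $\mathcal C$, and so may all $O(\cdot)$ and $o(\cdot)$ terms. By Lemma \ref{lem:hard}(b), the instances \eqref{eq:hard} have a $\mu$-strongly convex sum and belong to $\mathcal C$.

\subsection{Lower bounds}
\begin{theorem}[All protocols]\label{thm:lower}
Suppose that on every noiseless instance in $\mathcal C$, a protocol with $K$ iterations makes at most $U$ uploads in expectation and achieves $\E[F(\hat\x)-F^*]\le\nu$. Let $D\ge1$ satisfy $MK\le DU$, and put $b=\ln D+\beta+4$. Then for every $t\ge1$,
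\begin{equation}\label{eq:lower}
\ln\frac{\Delta}{\kappa\nu}\le2\Big(1+\frac1t\Big)^2\frac{U+M}{M-1}\Big(\frac{\ln b+2t}{d}+\ln\frac{288}\theta\Big).
\end{equation}
This holds even if each worker knows its whole objective $F_m$.
\end{theorem}

For the two subclasses, waiting longer brings no gain in the bound.

\begin{theorem}[Polling and memoryless protocols]\label{thm:restricted}
Let $U$ and $\nu$ be as in Theorem \ref{thm:lower}, and let $K$ be arbitrary. A polling protocol satisfies \eqref{eq:lower} with $b=4$. A memoryless protocol satisfies
\begin{equation}\label{eq:memoryless}
\ln\frac{\Delta}{\kappa\nu}\le2\Big(\frac{U}{M-1}+1\Big)\Big(\frac{\ln(M+1)}{d}+\ln\frac{288}\theta\Big).
\end{equation}
\end{theorem}

At confidence time $D$ we have $U\le M\lceil K/D\rceil$. Hence both subclasses have rate $O(1/D)$ and need $\Omega(\Lambda)$ uploads. SGD with growing batches, updated once every $D$ iterations, lies in both and attains these orders. In particular, no deterministic choice of threshold, distance or server update improves the order $1/D$ of CSGD.

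\subsection{Matching upper bound}
\begin{theorem}[Guarantee of TCSGD]\label{thm:upper}
Let $D\to\infty$ through the integers. Uniformly over $0<\nu\le D^{-2}$ and over $\mathcal C$, TCSGD achieves $\E[F(\hat\x)-F^*]\le\nu$ with
\[
U\le(1+o(1))\frac{(M-1)d}{2}\frac{\Lambda}{\ln\ln D}
\]
uploads and $K=(1+o(1))DU/M$ iterations. No worker uploads twice within $D$ consecutive iterations, and each worker draws at most $(2\kappa G^2/\mu+o(1))/\nu$ samples.
\end{theorem}

Consider the protocols with $\beta=0$ and $K$ iterations in which no worker uploads twice within $D$ consecutive iterations. Let $\mathcal E(K,D)$ be the infimum, over these protocols, of the worst-case expected gap on $\mathcal C$. The \textbf{optimal rate} is
\[
\rho^*(D)=\limsup_{K\to\infty}\frac1K\ln\frac1{\mathcal E(K,D)} .
\]

\begin{theorem}[Exact trade-off]\label{thm:main}
As $D\to\infty$,
\begin{equation}\label{eq:rate}
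\rho^*(D)=(1+o(1))\frac{2M}{(M-1)d}\cdot\frac{\ln\ln D}{D},
\end{equation}
and the same holds with $\liminf$ in the definition of $\rho^*$.

Further, fix $c>1$. Give each worker a sample budget between $(2\kappa G^2/\mu+1)/\nu$ and $\nu^{-c}$, and let $0\le\beta\le c\Lambda$. As $\nu\to0$, the least worst-case expected number of uploads that achieves $\E[F(\hat\x)-F^*]\le\nu$ on $\mathcal C$ is
\begin{equation}\label{eq:uploads}
(1+o(1))\frac{(M-1)d}{2}\cdot\frac{\ln(1/\nu)}{\ln\ln(1/\nu)} .
\end{equation}
\end{theorem}

The range of $\beta$ lets a worker attach any vector of polynomial magnitude and precision, such as the result of local training or an error-feedback memory. None of these changes \eqref{eq:uploads}.

\begin{remark}
The double logarithm enters \eqref{eq:lower} only when $D$ is doubly exponential in $d$. If $\ln D+4\le e^d$, then $t=1$ gives $\rho^*(D)\le\frac{16}D(3+\ln\frac{288}\theta)$. For equal $L_m$ and $\kappa\ge2$, this is at most an absolute constant times $(\ln M)/D$.
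\end{remark}

\begin{remark}
The obstacle is that the workers hold different objectives. Suppose that all $F_m$ are known to be equal and that gradients are exact. Use frames of length $\lceil2D/M\rceil$ and the largest $n$ with $(2n+1)^d\le D/M$. The server sweeps $\bc_j+\Gamma_j$, and the owner uploads at the first point with $\|\nabla F\|\le\sqrt dLu_j/2$. Such a point exists by Lemma \ref{lem:eb}. Every frame then multiplies $\varepsilon_j$ by $\sqrt d\kappa/(2n)$, which gives the rate $\Omega((\ln D)/D)$. In contrast, with equal $L_m$ and $\kappa$ near $1$, the instances \eqref{eq:hard} have nearly equal Hessians, and \eqref{eq:rate} still applies.
\end{remark}

\section{Conclusions and discussions}
We found the optimal trade-off between confidence time and convergence rate in fixed dimension, including its leading constant. The order $1/D$ of CSGD is the best possible for its kind of test. Arbitrary censoring improves it by a factor of order $\ln\ln D$ and no more. TCSGD serves to show that the lower bound is exact. Its gain is far too slow to be practical, so we report no experiments.

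Some questions remain. Theorem \ref{thm:lower} covers randomized tests of the current gradient, but we have not shown that they are limited to the order $1/D$. Our bounds do not determine the dependence on $\kappa$ when $d$ is large. Finally, the hard instances use the absence of a bound on third derivatives, so smoother classes may behave differently.

\appendices
\section{Supporting lemmas}\label{app:support}
The three lemmas below are known, and we include their short proofs. The first uses the greedy lattice of Rogers \cite{rogers}.

\begin{lemma}[Lattice]\label{lem:lattice}
There is a lattice $\mathcal L\subset\mathbb{R}^d$ with minimum distance at least $1$ that has at least $\lambda^d$ points of norm at most $3\lambda$, for every $\lambda\ge1$.
\end{lemma}
\begin{proof}
Consider the lattices containing $\mathbb{Z}^d$ with minimum distance at least $1$. The index of $\mathbb{Z}^d$ in them is bounded by a volume argument, so there is a maximal one, $\mathcal L$. Let $\varrho$ be its covering radius, attained at $\y$. Some $\bs\in\frac13\mathcal L$ lies within $\varrho/3$ of $\y$, and hence at distance at least $2\varrho/3$ from $\mathcal L$. If $\varrho>3/2$, the lattice $\mathcal L+\{\mathbf 0,\bs,-\bs\}$ contradicts maximality. So the balls of radius $3/2$ around the lattice points of norm at most $3\lambda$ cover the centered ball of radius $3\lambda-3/2\ge3\lambda/2$. Comparing volumes proves the claim.
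\end{proof}

\begin{lemma}[Error bound, cf.\ \cite{kns}]\label{lem:eb}
For every instance in $\mathcal C$ and every $\x$, some stationary point of $F$ lies within $\|\nabla F(\x)\|/\mu$ of $\x$.
\end{lemma}
\begin{proof}
Along the gradient flow from $\x$, and while $F>F^*$, the PL condition gives $\frac{d}{ds}\sqrt{F-F^*}\le-\sqrt{\mu/2}\,\|\nabla F\|$. The trajectory thus has length at most $\sqrt{2(F(\x)-F^*)/\mu}\le\|\nabla F(\x)\|/\mu$. It therefore converges, and its limit is stationary.
\end{proof}

Let $X\subseteq\mathcal A^V$ be a nonempty set of labelings that all agree on $S\subseteq V$. Its \emph{deficiency} is
\[
\Phi(X,S)=\ln\big(A^{|V\setminus S|}/|X|\big)\ge0 .
\]
Call $(X,S)$ \emph{$q$-spread} if, for every nonempty $I\subseteq V\setminus S$, no assignment on $I$ is shared by more than a fraction $q^{|I|}$ of $X$.

\begin{lemma}[Density restoration \cite{gpw}]\label{lem:restore}
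There are a partition $X=X^1\cup X^2\cup\cdots$ and sets $I^i\subseteq V\setminus S$ such that $X^i$ is constant on $I^i$, the pair $(X^i,S\cup I^i)$ is $(e/A)$-spread, and
\[
\sum_i\frac{|X^i|}{|X|}\Big(\Phi(X^i,S\cup I^i)+|I^i|\Big)\le\Phi(X,S)+1 .
\]
\end{lemma}
\begin{proof}
Start from $Y^1=X$. While $Y^i\ne\emptyset$, take an inclusion-maximal $I^i\subseteq V\setminus S$, possibly empty, on which some assignment is shared by at least a fraction $(e/A)^{|I^i|}$ of $Y^i$. Let $X^i$ be the elements of $Y^i$ with that assignment, and let $Y^{i+1}=Y^i\setminus X^i$. Maximality gives spreadness.

With $y_i=|Y^i|/|X|$, the lower bound on $|X^i|$ yields
\[
\Phi(X^i,S\cup I^i)+|I^i|\le\Phi(X,S)+\ln(1/y_i).
\]
Finally, $\sum_i(y_i-y_{i+1})\ln(1/y_i)\le\int_0^1\ln(1/y)\,dy=1$.
\end{proof}

\section{Proof of Lemma \ref{lem:hard}}
\begin{proof}
The children of a node $v$ of depth $j$ have centers at least $3r_{j+1}$ apart, so their balls are disjoint. Since $\theta\le1/M$, these balls lie within distance
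\begin{equation}\label{eq:nest}
(9M\lambda+1)r_{j+1}\le10M\lambda hr_j<r_j/2
\end{equation}
of $\bc_v$. Thus $P(\x)$ is a chain. As $\psi_{m,v}$ vanishes outside the ball of $v$, part (a) follows.

The function $\chi$ is $C^2$, with $|\chi'|\le4$ and $|\chi''|\le24$. So $\y\mapsto\chi(\|\y\|)$ has gradient norm at most $4$ and Hessian norm at most $24$. By the product rule, the Hessian of $\y\mapsto\langle\ba,\y\rangle\chi(\|\y\|)$ has norm at most $32\|\ba\|$. After rescaling,
\[
\|\nabla^2\psi_{m,v}\|\le3h\cdot32\cdot3\lambda=\theta .
\]
This Hessian is supported on the shell $r_v/2\le\|\x-\bc_v\|\le r_v$, and the shells are pairwise disjoint by (a) and \eqref{eq:nest}. Hence the eigenvalues of $\nabla^2F_m$ differ from $\frac{L+\mu}2\frac{L_m}L$ by at most $\frac{L+\mu}2\theta\le\frac{L-\mu}2\frac{L_m}L$. This is the Hessian bound in (b).

Let $\x^*=\bc_{v_H}$. Near $\x^*$, the cutoffs of $v_0,\dots,v_{H-1}$ equal one and all others vanish. Therefore
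\[
\nabla F(\x^*)=\frac{L+\mu}2\Big(\x^*-\sum_{j<H}3r_{j+1}\sum_m\ba_{m,v_j}\Big)=\mathbf 0,
\]
and $\x^*$ is the minimizer. By \eqref{eq:nest}, $\|\x^*-\bc_{v_j}\|\le r_j/2$ for $j<H$. The case $j=0$ gives $F(\mathbf 0)-F^*\le Lr_0^2/8=\Delta$.

If $Z(\x)=j<H$, then $\x$ lies outside the ball of $v_j$. So $\|\x-\x^*\|\ge r_j/2$, and strong convexity gives $F(\x)-F^*\ge\mu r_j^2/8=\Delta h^{2j}/\kappa$.
\end{proof}

\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:restricted}}
Split every iteration into $M$ \emph{slots}, one per worker. The \emph{point} of a slot is the point broadcast in its iteration.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $\lambda=(e^{2t}b)^{1/d}$ and $q=e^{t+1}/A$. Since $A\ge e^{2t}b$ and $t\le e^{t-1}$,
\begin{equation}\label{eq:q}
qb\le1/t,\qquad q\le1/4 .
\end{equation}
Draw all labels uniformly from $\mathcal A$, independently of each other and of the seed. After the $MK$ ordinary slots, append $M$ slots with point $\hat\x$, in which the workers are forced to upload, without extra bits.

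{\bf Step 1. An observer.} We follow the run with an observer who sees the seed and somewhat more than the history. For each $m$, it keeps a set $S_m$ of \emph{exposed} nodes and the set $X_m$ of values of $\ba_m$ that are still possible. Initially $S_m=\emptyset$ and $X_m=\mathcal A^V$. In a slot of worker $m$ with point $\x$, it acts as follows, shrinking $X_m$ after each observation.
\begin{enumerate}
\item It observes whether the worker uploads.
\item If so, it observes the extra bits and the labels of worker $m$ on $P(\x)$, and adds $P(\x)$ to $S_m$.
\item The slot is \emph{active} if the worker uploads, or if $|X_m|$ is now below $e^{-t}$ times its value at the end of that worker's previous active slot (its initial value, if there is none). In an active slot, the observer applies Lemma \ref{lem:restore} to $(X_m,S_m)$. It observes which part contains $\ba_m$, and adds the corresponding set $I$ to $S_m$.
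\end{enumerate}
By Lemma \ref{lem:hard}(a), the observer can reconstruct the history. Given the earlier observations, each new one is a function of a single $\ba_m$, even if worker $m$ knows $F_m$. Hence, conditioned on the observations, $(\ba_1,\dots,\ba_M)$ is always uniform on $X_1\times\cdots\times X_M$.

The pair $(X_m,S_m)$ is $(e/A)$-spread initially and after each active slot of worker $m$. Before the next such slot, $S_m$ is unchanged and $|X_m|$ shrinks by a factor of at most $e^t$. So at the end of every slot, all $M$ pairs are $q$-spread.

{\bf Step 2. Number of active slots.} Let $p_s$ be the probability of an upload in the ordinary slot $s$, given the earlier observations. Then $\sum_s\E p_s\le U$. Silence in slot $s$ lowers $\ln|X_m|$ by $\ln\frac1{1-p_s}$. Since $(1-p)\ln\frac1{1-p}\le p$, the expected sum of these decrements over the run is at most $U$.

A silent active slot requires decrements totaling more than $t$ since that worker's previous active slot. So there are at most $U/t$ such slots in expectation. The expected number of all active slots is thus at most
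\[
\bar U:=(1+1/t)(U+M).
\]

{\bf Step 3. Number of restored nodes.} Let $R$ be the expected sum of $|I|$ over the active slots. We track $\sum_m\Phi(X_m,S_m)$, which starts at zero and is never negative. With $S_m$ held fixed, an observation raises it in expectation by the conditional entropy of that observation.

The entropy of a decision is at most $p_s\ln(e/p_s)\le p_s\ln D+1/D$. The second inequality is $y\ln(e/y)\le1$ at $y=p_sD$. Since $MK\le DU$, the decisions contribute at most $U(\ln D+1)$ in total. The extra bits contribute at most $\beta U$.

Observing $i$ new labels on $P(\x)$ contributes at most $i\ln A$, and adding their nodes to $S_m$ subtracts exactly $i\ln A$. By Lemma \ref{lem:restore}, a restoration contributes at most $1-|I|$ in expectation. Summing all contributions gives
\begin{equation}\label{eq:R}
R\le U(\ln D+1+\beta)+\bar U\le(b-2)\bar U .
\end{equation}

{\bf Step 4. Progress in one active slot.} Condition on the observations up to the end of an active slot of worker $m$. Let $C$ be the set of nodes that entered $S_m$ in this slot and are still unexposed for some other worker. We claim that a node $v$ with $i$ strict ancestors in $C$ lies on the true path with probability at most $q^i$.

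Indeed, this event prescribes the value of $\sum_\ell\ba_{\ell,u}$ at each of these ancestors $u$. Assign $u$ to the smallest $\ell$ with $u\notin S_\ell$, and let $C_\ell$ be the ancestors assigned to $\ell$. Reveal the independent vectors $\ba_M,\ba_{M-1},\dots,\ba_1$ in this order. On $C_\ell$, the labels of workers $1,\dots,\ell-1$ are already known. So once $\ba_{\ell+1},\dots,\ba_M$ are revealed, the conditions on $C_\ell$ prescribe the labels of worker $\ell$ there. By spreadness, they hold with probability at most $q^{|C_\ell|}$. Multiplying over $\ell$ proves the claim.

We now count the nodes of $C\subseteq I\cup P(\x)$ on the true path.
\begin{itemize}
\item Those with no strict ancestor in $C$ form an antichain, so at most one of them is on the path.
\item Every other node of $C\cap I$ is on it with probability at most $q$.
\item The other nodes of $C\cap P(\x)$ form a chain, so they have distinct numbers $i\ge1$ of ancestors in $C$. They contribute at most $\sum_{i\ge1}q^i\le2q$.
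\end{itemize}
The conditional expectation of the count is therefore at most
\begin{equation}\label{eq:progress}
1+q(|I|+2).
\end{equation}

{\bf Step 5. Conclusion.} Because of the appended slots, each node of $P(\hat\x)$ ends up in all $M$ sets $S_m$. It enters them in $M$ different active slots, and it belongs to $C$ in the first $M-1$ of these. Summing \eqref{eq:progress} over the active slots, and using \eqref{eq:R} and \eqref{eq:q},
\begin{align*}
(M-1)\,\E Z(\hat\x)&\le\bar U+q(R+2\bar U)\\
&\le(1+qb)\bar U\le(1+1/t)^2(U+M).
\end{align*}
By Lemma \ref{lem:hard}(c) and Jensen's inequality,
\[
\frac{\kappa\nu}\Delta\ge\E\big[h^{2Z(\hat\x)}\big]-h^{2H}\ge h^{2\E Z(\hat\x)}-h^{2H}.
\]
Insert the bound on $\E Z(\hat\x)$, which does not depend on $H$, and let $H\to\infty$. Since $\ln(1/h)=(\ln b+2t)/d+\ln(288/\theta)$, we obtain \eqref{eq:lower}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:restricted}]
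For a polling protocol, every $p_s$ above is $0$ or $1$. The decisions then contribute nothing in Step 3, so $R\le\bar U$ and the proof works with $b=4$.

For a memoryless protocol, take $\lambda=(M+1)^{1/d}$ and $H>U/(M-1)+1$. An adversary fixes labels as the run proceeds, so that all completions of its partial labeling produce the history so far. Consider a slot of worker $m$ with point $\x$. If no completion makes the worker upload, the adversary does nothing. Otherwise it takes a completion that does, and fixes the labels of worker $m$ on $P(\x)$ accordingly. By Lemma \ref{lem:hard}(a), all remaining completions have the same $\nabla F_m(\x)$. As the protocol is memoryless, all of them make the same upload.

Divide the run into phases $j=0,1,\dots$ of $M-1$ uploads each, followed by a last phase with fewer uploads, possibly none. There are $p\le U/(M-1)+1$ phases. At the start of phase $j$, the adversary ensures that $v_0,\dots,v_j$ are determined and that no label is fixed in the subtree rooted at $v_j$. This holds for $j=0$.

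Some worker is silent throughout phase $j$, so its label at $v_j$ is still free when the phase ends. The adversary then fixes the other free labels at $v_j$ arbitrarily. The $A\ge M+1$ values of the silent worker's label lead to children with disjoint balls. The adversary chooses a child whose ball contains none of the at most $M-1$ upload points of this phase. In the last phase it also avoids $\hat\x$. This child is $v_{j+1}$, and no label in its subtree is fixed.

In the end, every completion has $Z(\hat\x)\le p<H$. Lemma \ref{lem:hard}(c) gives \eqref{eq:memoryless}.
\end{proof}

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:main}}
\begin{proof}[Proof of Theorem \ref{thm:upper}]
Throughout, $D$ is large, and hence $\nu\le D^{-2}$ is small.

{\bf Step 1. The schedule.} From \eqref{eq:n} we get $n\le N\le\ln W\le\Lambda$, while the maximality of $n$ gives $\ln W=O(n^d\ln n)$. Hence
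\begin{equation}\label{eq:gamma}
\ln(1/\gamma)=(1+o(1))\frac{\ln\ln D}{d},
\end{equation}
and in particular $\gamma\le1/2$. A sweep has at most $N^2\le W$ points and $2W\le T$, so it ends before the upload window begins. There are at most $NQ^{dN}\le W$ possible messages, so the encoding exists. Two uploads of one worker are more than $MT-W\ge D$ iterations apart.

By the definition of $J$, we have $J\le1+\frac{\Lambda+O(1)}{2\ln(1/\gamma)}$. The number of uploads is $U=(M-1)(J+1)+MJ'$, and $K=TU$. Since $\ln\ln D\le\ln\Lambda$, we have $J'=o(\Lambda/\ln\ln D)$. With \eqref{eq:gamma}, this gives the claims on $U$ and $K$.

{\bf Step 2. The estimates.} Call the run \emph{good} if every estimate made in each stage $j$ satisfies
\[
\|\mathbf{g}_m(\y)-\nabla F_m(\y)\|_\infty\le Lu_j/2 .
\]
Given the past, one coordinate of one group mean violates this bound with probability at most $1/4$, by Chebyshev's inequality. By Hoeffding's inequality, the median violates it with probability at most $e^{-2\Lambda}=\nu^2$. The run contains $O(\Lambda^3)$ estimates, so it is good with probability at least $1-\nu$.

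{\bf Step 3. Contraction.} On a good run, we show by induction that $\|\nabla F(\bc_j)\|\le\varepsilon_j$ for $j\le J$. Smoothness gives this for $j=0$.

Assume it for some $j<J$. By the cyclic order, the first owner in stage $j+1$ is the one worker with no frame in stage $j$. It thus obtains $\z=\sum_{m=1}^M\z_m^j$ modulo $Q$ on $\bc_j+\Gamma_j$. Estimation and rounding each cost at most $Lu_j/2$ per worker, so
\begin{equation}\label{eq:round}
\|Lu_j\z(\y)-\nabla F(\y)\|_\infty\le MLu_j .
\end{equation}
On this grid, $\|\nabla F(\y)\|\le(\mu+L\sqrt d)nu_j\le2dnLu_j$. Hence $\|\z(\y)\|_\infty\le2dn+M<Q/2$, and the worker recovers $\z$ exactly.

By Lemma \ref{lem:eb}, a stationary point lies within $nu_j$ of $\bc_j$. Some grid point is within $\sqrt d\,u_j/2$ of it, and there \eqref{eq:round} gives $\|\z\|_\infty\le\sqrt d/2+M$. The same bound holds at $\bc_{j+1}$, by its choice. Using \eqref{eq:round} again,
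\[
\|\nabla F(\bc_{j+1})\|\le\sqrt d\Big(\frac{\sqrt d}2+2M\Big)Lu_j\le3MdLu_j=\varepsilon_{j+1}.
\]

By the PL condition, a good run has $F(\bc_J)-F^*\le\nu\Lambda^9/(2\mu)$. Every run has $\|\bc_J\|\le\sum_j\sqrt d\,nu_j\le2\sqrt d\,\varepsilon_0/\mu$, and hence $F(\bc_J)-F^*=O(1)$. Therefore
\[
\E[F(\bc_J)-F^*]\le\nu\Lambda^{10}\le\nu_0 .
\]

{\bf Step 4. The final phase.} An SGD step $\x\to\x^+$ of size $1/L$ and batch-size $B$ satisfies
\[
\E[F(\x^+)-F^*]\le\Big(1-\frac1\kappa\Big)\E[F(\x)-F^*]+\frac{G^2}{2LB},
\]
by smoothness and the PL condition. In step $i$, the last term is at most $\nu_i/(2\kappa)$. By induction, the expected gap after $i$ steps is at most $\nu_i$, and $\nu_{J'}=\nu$.

{\bf Step 5. The samples.} The SGD batches of one worker have total size at most
\[
J'+\frac{G^2}\mu\sum_{i<J'}\frac1{\nu_i}\le J'+\frac{2\kappa G^2}{\mu\nu}.
\]
The minimality of $J\ge1$ gives $\varepsilon_J^2>\gamma^2\nu\Lambda^9$. So for all $j\le J$,
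\[
u_j^{-2}=O\big(n^4/(\nu\Lambda^9)\big)=O\big(1/(\nu\Lambda^5)\big).
\]
The $O(\Lambda^3)$ estimates, with $O(\Lambda)$ groups each, thus use $O(\Lambda^4+1/(\nu\Lambda))$ samples. The remaining iterations use at most $K=O(\Lambda/\sqrt\nu)$ samples per worker. These two amounts and $J'$ are $o(1/\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bound on $\rho^*(D)$, apply Theorem \ref{thm:lower} with $U=M\lceil K/D\rceil$, $\beta=0$ and $t=\sqrt{\ln b}$. Divide \eqref{eq:lower} by $K$, let $K\to\infty$, and then let $D\to\infty$.

For the matching lower bound, fix $\epsilon\in(0,1)$ and a large $D$. Given $K$, define $\nu$ by
\[
\Lambda=(1-\epsilon)K\frac{2M}{(M-1)d}\frac{\ln\ln D}D .
\]
For all large $K$ we have $\nu\le D^{-2}$, and by Theorem \ref{thm:upper}, TCSGD stops within $K$ iterations. Padding it with silent iterations shows $\mathcal E(K,D)\le\nu$. This proves \eqref{eq:rate} for both $\limsup$ and $\liminf$.

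The upper bound in \eqref{eq:uploads} is Theorem \ref{thm:upper} with $D=\lfloor\nu^{-1/2}\rfloor$. For the lower bound, every iteration uses a sample, so $K\le\nu^{-c}$. We may assume $U\ge1$ and take $D=M\nu^{-c}$. Then $\ln b\le\ln\Lambda+O(1)$, and \eqref{eq:lower} with $t=\sqrt{\ln\Lambda}$ completes the proof.
\end{proof}

\end{document}
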